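# Short Proofs for Possibly Pareto-Optimal Intervention Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

When several outcomes of a causal system are optimized together, the causal graph can rule out many intervention sets before any experiment is run. The main theorem of Bhatija et al. (2025) asserts that the possibly Pareto-optimal minimal intervention sets are exactly the fixed points of the interventional border. This statement cannot be proved at full strength, because it is false for two or more targets. Its "if" direction was refuted by Elahi et al. (2026), and we show that its "only if" direction fails too. Keeping the original notion of optimality, we correct the border and prove an exact characterization for all graphs and any number of targets. The proof uses one averaging argument and one model in which bits are copied along directed paths. For a single target, it proves the original theorem unchanged.

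## 1 Introduction

Choosing where to intervene is often as important as choosing the values to impose. A system with $n$ treatment variables has $2^n$ intervention sets, and exploring each is expensive. Causal Bayesian optimization (Aglietti et al., 2020) therefore discards sets that the graph shows to be unnecessary. For multi-objective causal Bayesian optimization (MO-CBO), Theorem 4.8 of Bhatija et al. (2025) states that

$$
\mathbf S\text{ is a possibly Pareto-optimal minimal intervention set}\iff \mathrm{IB}(\mathcal G_{\overline{\mathbf S}},\mathbf Y)=\mathbf S. \tag{1}
$$

We give a short proof of (1) for one target and of its correct replacement in general. Our contributions are as follows.

1. We show that each direction of (1) fails on a graph with three vertices. To our knowledge, the failure of "only if" is new.
2. We define a border through two rules on directed paths, and prove that (1) holds with this border in place of $\mathrm{IB}$ (Theorem 4.4).
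3. We show that the two borders agree for one target (Corollary 4.5).
4. We obtain the characterization for randomized interventions by deleting one rule (Corollary 4.6).

The proofs import no result on causal models.

### 1.1 Related Work

The single-target case of (1) is due to Lee and Bareinboim (2018), whose proof Bhatija et al. (2025) adapt. That proof builds a three-coloured model for each confounder and merges these models. It then extends the result to the remaining vertices with nearly deterministic noise, and modifies it again for intervened graphs. The converse uses a subsumption lemma and do-calculus. We replace the construction by a single model in which treatments only write or copy bits, and the converse by a single independence statement.

The closest work is Elahi et al. (2026). They refute the "if" direction of (1) and characterize a different notion of optimality, in which intervention values may be randomized. As outlined in their main text, their argument iterates latent projections until a base case is reached, with further steps when one target is an ancestor of another. Ours needs neither projections nor this case distinction. It also treats the deterministic notion in (1), for which the answer is different.

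Several ingredients come from earlier work. Averaging over the border, and storing several models in separate bits of each variable, are ideas of Lee and Bareinboim. Elahi et al. illustrate their result by copying a confounding bit along a path and checking it at a target. Giving overlapping paths separate copies of a vertex resembles the constructions of van Merwijk et al. (2022) for influence diagrams.

## 2 Preliminaries

Bold letters denote sets and vectors. Inequalities between vectors are componentwise.

**Graph notation.** The acyclic graph $\mathcal G$ has treatments $\mathbf X$ and targets $\mathbf Y=\{Y_1,\dots,Y_m\}$ as its vertices. As in the setting of (1), there are no other observed variables. Targets may have children. Two vertices are *confounded* if a bidirected edge joins them. A *path* is always directed and may consist of a single vertex. We write $\mathrm{pa}(\mathbf T)$ for the set of parents of vertices in $\mathbf T$.

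**Structural causal models.** A structural causal model (SCM) conforming to $\mathcal G$ has measurable equations $V=f_V(\mathrm{pa}(V),\mathbf U^V)$, which may ignore some of their arguments (Pearl, 2000). The exogenous variables are independent, and two vertices may share one only if they are confounded. Each treatment $X$ takes values in a nondegenerate interval $\mathcal D(X)$ and can be set to any point of it. Targets are real-valued and integrable under every intervention.

**Interventions.** For $\mathbf S\subseteq\mathbf X$ and $\mathbf s\in\mathcal D(\mathbf S)=\prod_{X\in\mathbf S}\mathcal D(X)$, let

$$
\mu_i(\mathbf S,\mathbf s)=\mathbb E[Y_i\mid \mathrm{do}(\mathbf S=\mathbf s)],\qquad \boldsymbol\mu=(\mu_1,\dots,\mu_m).
$$

We write $\mathbf s[\mathbf S']$ for the restriction of $\mathbf s$ to $\mathbf S'$. The graph $\mathcal G_{\overline{\mathbf S}}$ is obtained by deleting all edges with an arrowhead in $\mathbf S$, including bidirected ones.

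## 3 The Characterization Problem

All targets are minimized. A pair $(\mathbf S,\mathbf s)$ is *Pareto-optimal* if, for every pair $(\mathbf W,\mathbf w)$, the inequality $\boldsymbol\mu(\mathbf W,\mathbf w)\le\boldsymbol\mu(\mathbf S,\mathbf s)$ implies equality. The next three definitions are those underlying (1).

**Definition 3.1 (Minimal intervention set).** A set $\mathbf S\subseteq\mathbf X$ is *minimal* if no $\mathbf S'\subsetneq\mathbf S$ satisfies $\boldsymbol\mu(\mathbf S,\mathbf s)=\boldsymbol\mu(\mathbf S',\mathbf s[\mathbf S'])$ for all $\mathbf s$ in all conforming SCMs.

The order of quantifiers is that of Lee and Bareinboim. It is the reading required by the following known criterion (Bhatija et al., 2025, Proposition 4.2), which we reprove in Appendix A.1.

**Proposition 3.2.** *A set $\mathbf S$ is minimal if and only if every $X\in\mathbf S$ has a path to a target that contains no other vertex of $\mathbf S$.*

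**Definition 3.3 (Possibly Pareto-optimal set).** A minimal set $\mathbf S$ is *possibly Pareto-optimal* if some conforming SCM has a Pareto-optimal pair $(\mathbf S,\mathbf s)$ such that no minimal $\mathbf W\ne\mathbf S$ admits a value $\mathbf w$ with $\boldsymbol\mu(\mathbf W,\mathbf w)\le\boldsymbol\mu(\mathbf S,\mathbf s)$. The collection of these sets is $\mathbb O_{\mathcal G,\mathbf Y}$.

**Definition 3.4 (Interventional border).** Let $\mathcal H$ be the subgraph of $\mathcal G$ induced by the targets and their ancestors. The territory $\mathbf M=\mathrm{MUCT}(\mathcal G,\mathbf Y)$ is the smallest superset of $\mathbf Y$ closed under taking children and confounded vertices in $\mathcal H$. Its border is $\mathrm{IB}(\mathcal G,\mathbf Y)=\mathrm{pa}(\mathbf M)\setminus\mathbf M$.

### 3.1 Failure of the Interventional Border

**Example 1 ("if" fails).** This is a three-vertex version of a counterexample of Elahi et al. (2026). Take the edges $X\to Y_1$ and $X\leftrightarrow Y_2$. The territory contains all vertices, so $\mathrm{IB}(\mathcal G,\mathbf Y)=\varnothing$ and (1) accepts $\varnothing$.

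In every conforming SCM, however, $X$ is independent of $\mathbf U^{Y_1}$. Hence $\mu_1(\varnothing)$ is an average of the numbers $\mu_1(\{X\},x)$, and one of them is at most $\mu_1(\varnothing)$. Intervening on $X$ does not affect $Y_2$, and $\{X\}$ is minimal. Thus $\varnothing\notin\mathbb O_{\mathcal G,\mathbf Y}$.

**Example 2 ("only if" fails).** Take $Y_1\leftarrow X\to Y_2$ without confounders. Then $\mathrm{IB}(\mathcal G,\mathbf Y)=\{X\}$, so (1) rejects $\varnothing$.

Let $X$ be uniform on $\mathcal D(X)=[0,1]$, and let $Y_1=X$ and $Y_2=-X^2$. Then

$$
\boldsymbol\mu(\varnothing)=\left(\tfrac12,-\tfrac13\right),\qquad \boldsymbol\mu(\{X\},x)=(x,-x^2).
$$

No $x\in[0,1]$ satisfies both $x\le\frac12$ and $x^2\ge\frac13$. Thus $\varnothing\in\mathbb O_{\mathcal G,\mathbf Y}$, and pruning by (1) loses a point of the Pareto front.

Adding isolated targets extends both examples to every $m\ge2$.

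## 4 Characterizing the Search Space

### 4.1 The Path Border

The examples suggest two changes. A confounder should count only if both of its ends lead to the same target. A variable shared by two targets should count even if it is unconfounded.

**Definition 4.1 (Path territory and path border).** Let $\mathbf S\subseteq\mathbf X$ and start from $\mathbf T=\mathbf Y$. For as long as possible, enlarge $\mathbf T$ by the vertices of two paths $p,q$ that avoid $\mathbf S$ and satisfy one of these rules:

- **(R1)** They end at the same target, their first vertices are equal or confounded, and $p$ lies in $\mathbf T$.
- **(R2)** They end at different targets, have the same first vertex, and lie in $\mathbf T$ apart from that vertex.

The final set is the *path territory* $\mathbf T(\mathbf S)$. The *path border* is $\mathbf B(\mathbf S)=\mathrm{pa}(\mathbf T(\mathbf S))\setminus\mathbf T(\mathbf S)$.

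A rule that applies continues to apply as $\mathbf T$ grows, so the result does not depend on the order. By construction, $\mathbf T(\mathbf S)$ avoids $\mathbf S$, and

$$
\text{every vertex of }\mathbf T(\mathbf S)\text{ has a path to a target inside }\mathbf T(\mathbf S). \tag{2}
$$

In particular, $\mathbf B(\mathbf S)$ is minimal by Proposition 3.2. The next two propositions are proved in Appendices A.2 and A.3.

**Proposition 4.2.** *For every $\mathbf S\subseteq\mathbf X$, the set $\mathbf B(\mathbf S)$ is possibly Pareto-optimal.*

**Proposition 4.3.** *In every conforming SCM and for every pair $(\mathbf S,\mathbf s)$, some value $\mathbf b$ satisfies $\boldsymbol\mu(\mathbf B(\mathbf S),\mathbf b)\le\boldsymbol\mu(\mathbf S,\mathbf s)$.*

**Theorem 4.4.** *A set $\mathbf S\subseteq\mathbf X$ is a possibly Pareto-optimal minimal intervention set if and only if $\mathbf B(\mathbf S)=\mathbf S$.*

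*Proof.* (If) Apply Proposition 4.2. (Only if) If $\mathbf B(\mathbf S)\ne\mathbf S$, then by Proposition 4.3 a different minimal set matches or improves every outcome of $\mathbf S$, in every SCM. ∎

**Example 3.** The graph in the overview figure of Bhatija et al. has the edges $X_4\to X_1\to Y_1$, $Y_1\leftarrow X_2\to Y_2$, $X_3\to Y_2$ and $X_4\leftrightarrow Y_1$. For $\mathbf S=\varnothing$, rule (R1) adds $X_4$ and $X_1$, and rule (R2) adds $X_2$. Hence $\mathbf B(\varnothing)=\{X_3\}$. The fixed points of $\mathbf B$ are $\{X_3\}$, $\{X_1,X_3\}$, $\{X_2,X_3\}$ and $\{X_1,X_2,X_3\}$. Criterion (1) finds only the last two.

### 4.2 Consequences

The following two corollaries are proved in Appendix B.

**Corollary 4.5.** *If $m=1$, then $\mathbf B(\mathbf S)=\mathrm{IB}(\mathcal G_{\overline{\mathbf S}},\mathbf Y)$ for all $\mathbf S$. Hence (1) holds.*

A *randomized intervention* on $\mathbf S$ draws $\mathbf s$ independently of the exogenous variables, from a distribution under which the targets are integrable. Following Elahi et al. (2026), call a minimal set *possibly Pareto-optimal under randomization* if, in some conforming SCM, it has a randomized intervention whose mean vector is not matched or improved by a randomized intervention on any other minimal set.

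**Corollary 4.6.** *Define $\mathbf B^\circ(\mathbf S)$ as in Definition 4.1, using (R1) alone. Then $\mathbf S$ is possibly Pareto-optimal under randomization if and only if $\mathbf B^\circ(\mathbf S)=\mathbf S$.*

This is the counterpart of Theorem 1 of Elahi et al. for real-valued variables. Finally, the corrected search space loses no optimal trade-off.

**Proposition 4.7.** *In every conforming SCM, the Pareto front over $\mathbb O_{\mathcal G,\mathbf Y}$ equals the Pareto front over all intervention sets.*

*Proof.* By Propositions 4.2 and 4.3, for every attainable mean vector $\mathbf z$, some $\mathbf z'\le\mathbf z$ is attained within $\mathbb O_{\mathcal G,\mathbf Y}$. If $\mathbf z$ is on the full front, then $\mathbf z'=\mathbf z$, so $\mathbf z$ is on the restricted front. Conversely, any vector dominated by $\mathbf z$ is dominated by $\mathbf z'$, so the restricted front lies in the full one. ∎

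## 5 Conclusion

The interventional border characterizes the possibly optimal sets for one target, but can err in both directions for several. The path border is exact for any number of targets. Each of its rules supplies one test in the witnessing model and one step in the averaging argument, which keeps the proof short. Only the second rule depends on interventions being deterministic.

Our witnessing model stores several bits in each variable. We do not address prescribed small domains, such as the binary targets with children that Elahi et al. allow.

## A Proving the Characterization

### A.1 Minimality of Intervention Sets

**Proposition 3.2.** *A set $\mathbf S$ is minimal if and only if every $X\in\mathbf S$ has a path to a target that contains no other vertex of $\mathbf S$.*

*Proof.* (If) Let $\mathbf S'\subsetneq\mathbf S$ and take such a path from some $X\in\mathbf S\setminus\mathbf S'$. Label two values of each vertex on it as $0$ and $1$. Let $X$ be constantly $0$, and let each later vertex be $1$ if its predecessor is $1$, and $0$ otherwise. If $\mathbf s[X]=1$, the last vertex is $1$ under $\mathrm{do}(\mathbf S=\mathbf s)$ and $0$ under $\mathrm{do}(\mathbf S'=\mathbf s[\mathbf S'])$.

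(Only if) If every path from $X$ to a target meets $\mathbf S\setminus\{X\}$, then dropping $X$ from the intervention changes no target. ∎

### A.2 Optimality of the Border

**Proposition 4.2.** *For every $\mathbf S\subseteq\mathbf X$, the set $\mathbf B(\mathbf S)$ is possibly Pareto-optimal.*

*Proof.* Write $\mathbf T=\mathbf T(\mathbf S)$ and $\mathbf B=\mathbf B(\mathbf S)$.

**The model.** To *send a bit along a path* $p$, give each vertex of $p$ a new one-bit register. The first vertex writes the bit into its register, and each later vertex copies its predecessor. Let $d_p$ be the content of the last register. Intervening on a vertex fixes all its registers. Thus $d_p$ is the bit that was sent if $p$ avoids the intervened set, and is a constant otherwise.

Fix a sequence of $n$ rule applications that builds $\mathbf T$. We create one test for each application, in order, followed by one test for each vertex of $\mathbf B$.

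- **For (R1):** send one fresh fair bit along both $p$ and $q$. Their common target pays $|d_p-d_q|$.
- **For (R2):** send one fresh fair bit along both $p$ and $q$, using a single register at their common first vertex. The target of $p$ pays $d_p-\frac12$, and the target of $q$ pays $\frac12-d_q$.
- **For $X\in\mathbf B$:** by (2), choose a path $p$ from $X$ to a target whose other vertices lie in $\mathbf T$. Send the constant $1$ along $p$. Its target pays $d_p$.

Each fair bit is an exogenous variable read by one vertex or by two confounded vertices, as $\mathcal G$ permits. Number the tests $1,\dots,N$ and put

$$
L_i=\sum_{k=1}^N3^{-k}\cdot(\text{payment of }Y_i\text{ in test }k),
$$

where unspecified payments are zero. Then $L_i$ is a function of the registers of $Y_i$. Payments lie in $[-1,1]$, so $|L_i|<\frac12$.

We encode the registers as real numbers. A treatment with $r\ge0$ registers represents their contents by $2^r$ distinct points of its domain, and any other point is read as all zeros. A target takes the value $Y_i=L_i+\varepsilon_ic_i$, where the integer $c_i\ge0$ has the registers of $Y_i$ as its binary digits and $\varepsilon_i$ is a fresh private fair sign. Its children recover $c_i$ by rounding $|Y_i|$. This defines a conforming SCM in which $\mu_i=\mathbb E[L_i]$ under every intervention.

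**The outcomes.** Consider any pair $(\mathbf W,\mathbf w)$. Note that a test $k\le n$ whose paths avoid $\mathbf W$ has mean payment zero at every target.

(Case $\mathbf W\cap\mathbf T\neq\varnothing$) Let $k\le n$ be the first test whose paths meet $\mathbf W$. The territory built before step $k$ consists of $\mathbf Y$ and the earlier paths, so it avoids $\mathbf W$.

- If step $k$ uses (R1), then $p$ avoids $\mathbf W$ and $q$ meets it. So $d_p$ is fair and $d_q$ is constant, and the target pays $\frac12$ on average.
- If step $k$ uses (R2), the paths meet $\mathbf W$ only at their first vertex. So $d_p=d_q$ is a constant bit, and one of the two targets pays $\frac12$.

In either situation, that target $Y_i$ satisfies

$$
\mu_i(\mathbf W,\mathbf w)\ \ge\ \tfrac12\,3^{-k}-\sum_{l=k+1}^N3^{-l}\ >\ 0.
$$

(Case $\mathbf W\cap\mathbf T=\varnothing$) Only the tests for $\mathbf B$ contribute to the means. Their payments are nonnegative, and the test for $X$ pays $1$ if $X\notin\mathbf W$. Hence $\boldsymbol\mu(\mathbf W,\mathbf w)\ge\mathbf 0$, with equality only if $\mathbf B\subseteq\mathbf W$. Equality holds for $(\mathbf B,\mathbf b^*)$, where $\mathbf b^*$ sets all registers of $\mathbf B$ to zero.

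Together, the two cases give

$$
\boldsymbol\mu(\mathbf W,\mathbf w)\le\mathbf 0=\boldsymbol\mu(\mathbf B,\mathbf b^*)\quad\Longrightarrow\quad\boldsymbol\mu(\mathbf W,\mathbf w)=\mathbf 0,\quad\mathbf W\cap\mathbf T=\varnothing,\quad\mathbf B\subseteq\mathbf W.
$$

So $(\mathbf B,\mathbf b^*)$ is Pareto-optimal. For such a $\mathbf W$, every path from $\mathbf W\setminus\mathbf B$ to a target enters $\mathbf T$ through $\mathbf B\subseteq\mathbf W$. If $\mathbf W$ is minimal, Proposition 3.2 therefore gives $\mathbf W=\mathbf B$. ∎

### A.3 Dominance of the Border

**Proposition 4.3.** *In every conforming SCM and for every pair $(\mathbf S,\mathbf s)$, some value $\mathbf b$ satisfies $\boldsymbol\mu(\mathbf B(\mathbf S),\mathbf b)\le\boldsymbol\mu(\mathbf S,\mathbf s)$.*

*Proof.* Write $\mathbf T=\mathbf T(\mathbf S)$ and $\mathbf B=\mathbf B(\mathbf S)$. Let $\mathbf R_i$ be the set of vertices with a path to $Y_i$ inside $\mathbf T$. Let $\mathbf U_i$ collect their exogenous variables, and put $\mathbf B_i=\mathrm{pa}(\mathbf R_i)\setminus\mathbf R_i$. A parent of $\mathbf R_i$ that lies in $\mathbf T$ belongs to $\mathbf R_i$. With (2), this gives $\mathbf B=\bigcup_i\mathbf B_i$.

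Composing the equations of $\mathbf R_i$ yields $Y_i=g_i(\mathbf B_i,\mathbf U_i)$. This identity holds under interventions on $\mathbf S$ and on $\mathbf B$, since neither set meets $\mathbf R_i$. With $h_i(\mathbf b_i)=\mathbb E[g_i(\mathbf b_i,\mathbf U_i)]$, we thus have $\mu_i(\mathbf B,\mathbf b)=h_i(\mathbf b[\mathbf B_i])$.

**Independence, by (R1).** Under $\mathrm{do}(\mathbf S=\mathbf s)$, the vector $\mathbf B_i$ is determined by $\mathbf s$ and the exogenous variables of those vertices $V$ that have a path to $\mathbf B_i$ avoiding $\mathbf S$. Such a path extends through $\mathbf R_i$ to a path $q$ ending at $Y_i$. If $V$ were equal to or confounded with a vertex of $\mathbf R_i$, rule (R1) would put $q$ inside $\mathbf T$. This is impossible because $q$ meets $\mathbf B$. So $\mathbf B_i$ is independent of $\mathbf U_i$, and Fubini's theorem gives

$$
\mu_i(\mathbf S,\mathbf s)=\mathbb E[h_i(\mathbf B_i)\mid\mathrm{do}(\mathbf S=\mathbf s)].
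$$

Hence some realization $\mathbf b_i$ of $\mathbf B_i$ under $\mathrm{do}(\mathbf S=\mathbf s)$ satisfies $h_i(\mathbf b_i)\le\mu_i(\mathbf S,\mathbf s)$.

**Compatibility, by (R2).** For $i\ne j$, rule (R2) would put any vertex of $(\mathbf B_i\cap\mathbf B_j)\setminus\mathbf S$ into $\mathbf T$. So $\mathbf B_i$ and $\mathbf B_j$ overlap only in $\mathbf S$, where both $\mathbf b_i$ and $\mathbf b_j$ agree with $\mathbf s$. The values $\mathbf b_1,\dots,\mathbf b_m$ therefore combine into one $\mathbf b\in\mathcal D(\mathbf B)$, and $\mu_i(\mathbf B,\mathbf b)=h_i(\mathbf b_i)\le\mu_i(\mathbf S,\mathbf s)$ for all $i$. ∎

## B Deriving the Consequences

### B.1 A Single Target

*Proof of Corollary 4.5.* Let $\mathcal H$ and $\mathbf M$ be as in Definition 3.4 for the graph $\mathcal G_{\overline{\mathbf S}}$. It suffices to show that $\mathbf T(\mathbf S)=\mathbf M$.

($\subseteq$) Rule (R2) never applies. In (R1), both paths lie in $\mathcal H$ and avoid $\mathbf S$. If $p$ lies in $\mathbf M$, then so does the first vertex of $q$, and hence all of $q$.

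($\supseteq$) Let $V\in\mathbf T(\mathbf S)$, and let $V'$ be a child of $V$ or confounded with $V$ in $\mathcal H$. By (2), $V$ has a path $p$ to $Y_1$ inside $\mathbf T(\mathbf S)$. The vertex $V'$ has a path $q$ to $Y_1$ in $\mathcal H$. This path avoids $\mathbf S$, since each of its vertices has an arrowhead in $\mathcal G_{\overline{\mathbf S}}$. Apply (R1) to $p$ and $q$, prefixing $q$ with $V$ if $V'$ is a child. This gives $V'\in\mathbf T(\mathbf S)$, so $\mathbf T(\mathbf S)$ has the closure properties that define $\mathbf M$. ∎

### B.2 Randomized Interventions

*Proof of Corollary 4.6.* Build the territory with (R1) alone and write $\mathbf B=\mathbf B^\circ(\mathbf S)$. Property (2) still holds, so $\mathbf B$ is minimal.

(If) The model of Appendix A.2 now has only nonnegative payments. Its analysis gives $\boldsymbol\mu(\mathbf B,\mathbf b^*)=\mathbf 0$ and $\sum_i\mu_i(\mathbf W,\mathbf w)>0$ for every minimal $\mathbf W\ne\mathbf B$ and every $\mathbf w$. The strict inequality survives averaging over $\mathbf w$.

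(Only if) The independence step of Appendix A.3 uses only (R1), and it remains valid when $\mathbf s$ is drawn independently of the exogenous variables. Given a randomized intervention on $\mathbf S$, intervene instead on $\mathbf B$ with an independent draw from the law of $\mathbf B$ under that intervention. Each $Y_i=g_i(\mathbf B_i,\mathbf U_i)$ keeps its distribution. Hence, if $\mathbf B\ne\mathbf S$, a different minimal set matches every mean vector of $\mathbf S$. ∎
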